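\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\Var}{Var}

\title{Differentially Private Learning of Hawkes Networks\\ in Logarithmic Observation Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghassemi et al.\ bounded the observation time needed to learn a Hawkes process with one event type under differential privacy, and left the case of $D$ types open. We determine this time for every $D$, up to logarithmic factors in the accuracy. Suppose that every group of $B$ events must be protected with pure $\epsilon$-differential privacy. To learn all entries of a stable excitation matrix of maximum degree $k$ within $\xi$, an observation time of order
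\[
\frac{\log 2D}{\xi^2}+\frac{B\sqrt{\min\{k,1/\xi\}}\,\log 2D}{\epsilon\,\xi}
\]
is necessary and sufficient. The first term is sharp up to a constant, and the second up to powers of $\log(1/\xi)$. Privacy therefore costs no power of $D$, even without sparsity, and in large unrestricted networks its cost scales as $\xi^{-3/2}$. The upper bound also protects whole clusters of related events, and it improves the earlier bound already for $D=1$.
\end{abstract}

\section{Introduction}

Event sequences usually come with types: an infection occurs in a district, and an order is placed on a security. A multivariate Hawkes process \cite{hawkes} describes such data by a matrix that records how strongly each type excites each other type. The number $D$ of types can be much larger than the length $T$ of the observation period.

When events belong to individuals, a published estimate of this matrix may reveal their activity. Ghassemi et al.\ \cite{source} pointed out that an individual is also exposed by the related events in the same cluster. They constructed a cluster-private estimator for $D=1$ and bounded its sample complexity \cite[Theorem 3]{source}. They named $D>1$ as future work.

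With many types there is a new obstacle. One event enters the empirical correlation of its type with all $D$ types, so noise calibrated to global sensitivity forces $T$ to grow as a power of $D$. We show that this growth can be avoided. The paper makes three contributions.
\begin{enumerate}
\item We construct a purely private estimator whose sample complexity is logarithmic in $D$, with no sparsity assumption (Theorems \ref{thm:privacy} and \ref{thm:main}).
\item We prove a lower bound that matches it in the dimension, degree, accuracy, confidence, privacy budget and group size. The gap in the privacy term is at most a factor $\log^2(1/\xi)$, and at most $\log(1/\xi)$ when $D\ge\xi^{-2}$ (Theorem \ref{thm:lower}).
\item For $D=1$ we improve the theorem of \cite{source}. The term $\xi^{-4}$ becomes $\xi^{-2}$, the privacy term $\epsilon^{-1}\xi^{-3/2}$ becomes $\epsilon^{-1}\xi^{-1}$ up to logarithms, and both failure probabilities enter logarithmically instead of polynomially (Section \ref{sec:cost}).
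\end{enumerate}
The appendix contains all proofs not given in full in the main text.

\subsection{Related work}

Besides \cite{source}, the closest work is that of Zuo et al.\ \cite{zuo}. They fit discretized multivariate Hawkes processes by noisy gradient methods, with approximate privacy for a single event. Their guarantees concern excess empirical loss and grow polynomially with the dimension. Ours concern parameter error and come with lower bounds.

Without privacy, short observation times are known to suffice for recovering sparse Hawkes networks. Mossel and Sridhar \cite{mossel} obtain a polylogarithmic time, and Linkerh\"agner et al.\ \cite{linker} a logarithmic one. Our contribution is the privacy term. In related problems where a private record is a whole $D$-dimensional vector, a power of $D$ is unavoidable; see \cite{zkkw} for Markov random fields and \cite{kumar} for sparse covariance matrices. We exploit the fact that an event has only one type.

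Several of our tools are borrowed. Taking the largest distance-discounted likelihood over all datasets is the envelope construction that Fitzsimons \cite{fitz} uses for query release. Extending a mechanism from a well-behaved set of inputs is the idea of \cite{bcsz}, and our set is defined by a form of resilience \cite{scv}. We also use covariance thresholding \cite{bickel}, an exponential weight in the maximum norm \cite{su}, and iterative private recentering \cite{coinpress}. The main new step is a Gaussian width bound for thresholded Gram matrices (Lemma \ref{lem:width}), which controls the envelope through an inequality of Vitale \cite{vitale}. The lower bounds use the packing and coupling methods of \cite{ht,asz}.

On the statistical side, it is known that second-order statistics identify a Hawkes process \cite{bacry}, and our linear program is modeled on the Dantzig selector \cite{ct}. Truncating clusters to obtain independence follows \cite{rbr}. Dimension-free exponential moments under a stability condition like ours appear in \cite{leblanc}; we prove the version we need.

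\section{Preliminaries}

For an array, $|\cdot|_1$ and $|\cdot|_\infty$ denote the sum and the maximum of the absolute entries. For a matrix, $\|\cdot\|$ is the largest absolute row or column sum. This norm is submultiplicative, dominates the operator norm, and satisfies $|PGQ|_\infty\le\|P\|\,|G|_\infty\|Q\|$.

\paragraph{Hawkes processes.} We observe on $[0,T]$ a stationary process $N=(N_1,\dots,N_D)$ with intensity
\[
\lambda(t)=\mu+AX(t),\qquad X(t)=\int_{(-\infty,t)}e^{-(t-s)}\,dN(s),
\]
where $A=(\alpha_{ij})$ is nonnegative. As in \cite{source}, the decay rate is known and equals one. Fix $0<\mu_-<\mu_+$, $0<\rho<1$ and $K\ge1$. We call $A$ \emph{stable} if
\[
\|A^g\|\le K\rho^g\qquad\text{for all integers }g\ge0 .
\]
This holds when all row and column sums are at most $\rho$. Any matrix of spectral radius below one satisfies it for some $K$ and $\rho$.

For $1\le k\le D$, let $\Theta(D,k)$ be the set of pairs $(\mu,A)$ such that $\mu\in[\mu_-,\mu_+]^D$ and $A$ is stable with at most $k$ nonzero entries in each row and column. The choice $k=D$ imposes no sparsity. The vector of mean rates is $\Lambda=(I-A)^{-1}\mu$.

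Positive constants $c,C,c_0,C_0,\dots$ depend only on $\mu_-,\mu_+,\rho,K$; unnumbered ones may change between lines. Throughout, $\xi,\delta,\gamma\in(0,1/2]$ and $\epsilon\in(0,1]$.

\paragraph{Differential privacy.} Two distributions are \emph{$\epsilon$-close} if the probabilities they give to any event are within a factor $e^\epsilon$ of each other. A mechanism is $\epsilon$-differentially private (DP) if its outputs on neighboring inputs are $\epsilon$-close. We use the Laplace mechanism, adaptive composition, group privacy and post-processing as in \cite{dr}.

\section{Estimating parameters of a Hawkes network}\label{sec:nonprivate}

We work with differences of consecutive counts, which have mean zero. Put $\psi=1_{(0,1]}-1_{(1,2]}$ and $\chi(x)=\int_0^\infty\psi(x+y)e^{-y}dy$, and define
\[
U(t)=\int\psi(s-t)\,dN(s),\qquad V(t)=\int\psi(s-t)X(s)\,ds=\int\chi(s-t)\,dN(s).
\]
Stack $U(t+2),V(t+2),U(t),V(t)$ into a vector $W(t)\in\R^p$, where $p=4D$. A coordinate $a$ of $W(t)$ has the form $\int g(s-t)\,dN_i(s)$ for a type $i=i(a)$ and one of four filters $g$. Each filter satisfies
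\begin{equation}\label{eq:filter}
\textstyle\int g=0,\qquad g(x)=0\ \text{ for }x>4,\qquad |g(x)|\le e^4e^{-|x|}.
\end{equation}

Let $\Gamma=\Gamma(A,\Lambda)=\E\,W(0)W(0)^\top$. Formula \eqref{eq:Gamma} in the appendix is linear in $\Lambda$ and defines $\Gamma(A',\Lambda')$ for all stable $A'$ and all $\Lambda'\in\R^D$. For a $p\times p$ matrix $G$, let $G^\times$ be its upper right $2D\times2D$ block. Let $\LP(G)$ be a solution of the linear program
\[
\text{minimize }\ |(I,-A')\,G^\times|_\infty\quad\text{over }A'\in\R^{D\times D}\text{ with }\|A'\|\le K .
\]

\begin{lemma}\label{lem:moments}
There is a constant $C_*\ge K$ such that, for every $(\mu,A)\in\Theta(D,D)$:
\begin{enumerate}
\item[(a)] $|\LP(G)-A|_\infty\le C_*|G-\Gamma|_\infty$ for every $G$;
\item[(b)] $\|\Gamma\|\le C$, and $\|\Gamma-\Gamma(A',\Lambda')\|\le C(\|A-A'\|+|\Lambda-\Lambda'|_\infty)$ for all stable $A'$ and all $\Lambda'$.
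\end{enumerate}
\end{lemma}

Given the target accuracy $\xi$, let $\eta=2^{-J}$ be the largest power of $1/2$ not exceeding $c_0\xi$. Set
\[
L=\lceil C_0\log(1/\eta)\rceil,\qquad \bar r=\lceil C_1\min\{k,1/\eta\}\rceil,\qquad n=\lfloor T\rfloor-L-4,\qquad \cT=\{L+1,\dots,L+n\}.
\]
The constants $C_1$ and $C_0$ are specified in the appendix, and $c_0$ is then taken small enough. For $t\in\cT$, compute $W(t)$ from the events in $[0,T]$ alone and clip each coordinate to $[-L,L]$. Call the resulting array $u\in[-L,L]^{p\times n}$. For any array $v$ of this shape write
\[
\hat\Gamma(v)=\frac1n\sum_{t\in\cT}v(t)v(t)^\top .
\]

\subsection{Sample complexity of the estimator}

\begin{lemma}\label{lem:typical}
Let $(\mu,A)\in\Theta(D,k)$ and $T\ge C\xi^{-2}\log(2D/\delta)$. Then $n\ge T/2$, and the following hold together with probability at least $1-\delta/2$:
\begin{enumerate}
\item[(i)] $|N([0,T])/T-\Lambda|_\infty\le\eta/2$;
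\item[(ii)] $|\hat\Gamma(u)-\Gamma|_\infty\le\eta/2$;
\item[(iii)] $\frac1n\sum_{t}\big(|\ip{s}{u(t)}|-L\sqrt q\big)_+\le \frac{q\eta}{4L}$ for every $s\in\{0,\pm1\}^p$ with $q=|s|_1\le\bar r$.
\end{enumerate}
\end{lemma}

Part (iii) says that signed sums of $q$ coordinates rarely exceed $L\sqrt q$. It is needed only for the private estimator.

\begin{theorem}\label{thm:nonprivate}
If $(\mu,A)\in\Theta(D,D)$ and $T\ge C\xi^{-2}\log(2D/\delta)$, then $|\LP(\hat\Gamma(u))-A|_\infty\le\xi$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Combine Lemma \ref{lem:moments}(a) and Lemma \ref{lem:typical}(ii), with $c_0\le1/C_*$.
\end{proof}

\section{DP modeling of multitype event data}

A dataset is a finite set $S\subset\{1,\dots,D\}\times[0,T]$ of events. In the branching representation \cite{oakes}, immigrants of type $j$ arrive at rate $\mu_j$. Each event of type $j$ has children of type $i$ at rate $\alpha_{ij}e^{-s}$, where $s$ is its age. An immigrant and all its descendants form a \emph{cluster}.

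Ghassemi et al.\ distinguish a \emph{relation-aware} learner, who knows the clusters or a bound $B$ on their size, from a \emph{relation-unaware} learner. For the latter they use random DP \cite{hall}. We use the following two notions.

\begin{definition}\label{def:group}
For an integer $B\ge1$, a mechanism is \emph{$\epsilon$-DP for groups of size $B$} if its outputs on any two datasets $S,S'$ with $|S\triangle S'|\le B$ are $\epsilon$-close.
\end{definition}

\begin{definition}\label{def:random}
A mechanism is \emph{$(\epsilon,\gamma)$-random DP} on $\Theta(D,k)$ if the following has probability at least $1-\gamma$ under each parameter in $\Theta(D,k)$: for every cluster $\omega$, the outputs on the observed dataset $S$ and on $S\setminus\omega$ are $\epsilon$-close.
\end{definition}

Definition \ref{def:group} has no exceptional event and does not rely on the model, whereas the relation-aware guarantee of \cite{source} may fail with probability $\gamma$. Definition \ref{def:random} covers all clusters at once, so it implies the notion used in \cite{source}.

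\begin{lemma}\label{lem:tree}
Let $T\ge1$. With probability at least $1-\gamma$, every cluster with an event in $[0,T]$ has at most $B_\gamma=\lceil C\log(DT/\gamma)\rceil$ events. Hence $\epsilon$-DP for groups of size $B_\gamma$ implies $(\epsilon,\gamma)$-random DP.
\end{lemma}

\section{Private estimation of a Hawkes network}

By Lemma \ref{lem:moments}, it suffices to release $\hat\Gamma(u)$ with small entrywise error. Since $\sum_{t\in\mathbb Z}e^{-|s-t|}\le3$, \eqref{eq:filter} shows that the arrays $u,u'$ of two datasets $S,S'$ satisfy
\begin{equation}\label{eq:array}
|u-u'|_1\le12e^4\,|S\triangle S'| .
\end{equation}
For any two arrays, writing $u_a$ for row $a$, we also have
\begin{equation}\label{eq:entry}
|\hat\Gamma_{ab}(u)-\hat\Gamma_{ab}(u')|\le\frac Ln\big(|u_a-u'_a|_1+|u_b-u'_b|_1\big)\le\frac{2L}{n}|u-u'|_1 .
\end{equation}

\paragraph{Sensitivity.} Fix a symmetric \emph{center} $\Gamma_0$ and a \emph{threshold} $\tau\in(0,1]$. Put
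\[
G(v)=\hat\Gamma(v)-\Gamma_0,\qquad F_{ab}(v)=\operatorname{sign}(G_{ab}(v))\,\big(|G_{ab}(v)|-2\tau\big)_+ .
\]
Let $\cH$ be the compact set of arrays $v\in[-L,L]^{p\times n}$ such that
\begin{enumerate}
\item[(H1)] each row of $G(v)$ has at most $\bar r$ entries of absolute value greater than $\tau$;
\item[(H2)] $\frac1n\sum_t(|\ip{s}{v(t)}|-L\sqrt q)_+\le\frac{q\tau}{4L}$ for every $s\in\{0,\pm1\}^p$ with $q=|s|_1\le\bar r$.
\end{enumerate}
The set $\cH$ is determined by the center and the tuning parameters. On $\cH$, (H1) and \eqref{eq:entry} give an $\ell_1$ sensitivity bound for $F$ proportional to $\bar r$. Measuring sensitivity by Gaussian width gives $\sqrt{\bar r}$ instead.

\begin{lemma}\label{lem:width}
Let $Z$ be a $p\times p$ matrix of independent standard Gaussians, and let $m_0=n\tau/L$. For all $u\in\cH$ and $m\ge0$,
\[
\E\sup_{v\in\cH,\ |v-u|_1\le m}\ip{Z}{F(v)-F(u)}\le CL\sqrt{\bar r\log(2pL/\tau)}\;\frac{m+m_0}{n}.
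\]
\end{lemma}

\paragraph{DP second moments.} Let $\varphi_\sigma$ be the density of $\sigma Z$, where $\sigma=\tau/\sqrt{2\log(4p^2)}$. Given a \emph{rate} $\vartheta>0$ and an array $u$, draw $z\in\R^{p\times p}$ with density proportional to
\begin{equation}\label{eq:mech}
\pi_u(z)=\exp\Big(-\frac{\vartheta n}{2L}\big(|z-F(u)|_\infty-\tau\big)_+\Big)\,\max_{v\in\cH}\;e^{-\vartheta|u-v|_1}\varphi_\sigma(z-F(v)),
\end{equation}
and release $\tilde\Gamma=\Gamma_0+z$. If $\cH$ is empty, release $\Gamma_0$.

\begin{lemma}\label{lem:mech}
The releases on any two arrays $u,u'$ are $4\vartheta|u-u'|_1$-close. Moreover, if $u\in\cH$ and
\[
\vartheta m_0\ge C\sqrt{\bar r\log(2p)\log(2pL/\tau)},
\]
then $|\tilde\Gamma-\hat\Gamma(u)|_\infty\le4\tau$ with probability at least $1-3e^{-\vartheta m_0/4}$.
\end{lemma}

\paragraph{DP estimation of the Hawkes parameters.} The matrix $\Gamma$ can be dense even when $A$ is sparse. To benefit from a small degree $k$, we repeatedly recenter at the moments predicted by the current estimate.
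\begin{enumerate}
\item Obtain $\hat\Lambda$ by adding independent Laplace noise of scale $2B/(\epsilon T)$ to each coordinate of $N([0,T])/T$. Set $A_0=0$.
\item For $j=1,\dots,J$, put
\[
\tau_j=2^{-j},\qquad \epsilon_j=\frac\epsilon8\,2^{-(J-j)/2},\qquad\vartheta_j=\frac{\epsilon_j}{48e^4B}.
\]
Run \eqref{eq:mech} with threshold $\tau_j$, rate $\vartheta_j$ and center $\Gamma(A_{j-1},\hat\Lambda)$, or center $0$ if $A_{j-1}$ is not stable. Call the release $\tilde\Gamma_j$. Set $A_j=(\LP(\tilde\Gamma_j)-5C_*\tau_j)_+$, entry by entry.
\item Output $\hat A=A_J$ and $\hat\mu=(I-\hat A)\hat\Lambda$.
\end{enumerate}

\begin{theorem}\label{thm:privacy}
This estimator is $\epsilon$-DP for groups of size $B$. With $B=B_\gamma$ it is $(\epsilon,\gamma)$-random DP.
\end{theorem}
\begin{proof}
Step 1 spends $\epsilon/2$. Given the earlier releases, round $j$ spends $\epsilon_j$, by \eqref{eq:array} and Lemma \ref{lem:mech}. Since $\sum_j\epsilon_j\le\epsilon/2$, composition gives the first claim. Lemma \ref{lem:tree} gives the second.
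\end{proof}

\subsection{Sample complexity of the private estimator}

Our main result is stated in terms of the effective degree
\[
r=\min\{k,1/\xi\}.
\]

\begin{theorem}\label{thm:main}
Let $(\mu,A)\in\Theta(D,k)$, and let $k_i$ be the number of nonzero entries in row $i$ of $A$. If
\begin{equation}\label{eq:main}
T\ge C\left[\frac{\log(2D/\delta)}{\xi^2}+\frac{B\log(1/\xi)}{\epsilon\,\xi}\Big(\sqrt{r\log(2D)\log(2D/\xi)}+\log\frac1\delta\Big)\right],
\end{equation}
then with probability at least $1-\delta$ the private estimator satisfies
\[
|\hat\alpha_{ij}-\alpha_{ij}|\le\xi\quad\text{and}\quad|\hat\mu_i-\mu_i|\le\xi\max\{1,k_i\}\qquad\text{for all }i,j.
\]
\end{theorem}
\begin{proof}[Proof sketch]
If $A_{j-1}$ has entrywise error of order $\tau_j$, then by Lemma \ref{lem:moments}(b) the center misses $\Gamma$ by more than $\tau_j/2$ in at most $\bar r$ places per row. Lemma \ref{lem:typical} then puts $u$ in $\cH$. Lemmas \ref{lem:mech} and \ref{lem:moments}(a) halve the error bound. The full proof is in Appendix \ref{app:private}.
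\end{proof}

\paragraph{Remark.} A learner who knows the clusters can first discard those with more than $L$ observed events, and then take $B=L$. Deleting a cluster changes the retained data by at most $L$ events, so this is pure $\epsilon$-DP for clusters of \emph{any} size. Theorem \ref{thm:main} remains valid, now with $B=O(\log(1/\xi))$; see the end of Appendix \ref{app:typical}.

\medskip
We do not know how to sample from \eqref{eq:mech} efficiently. Under random DP, a simpler estimator already avoids powers of $D$, at a worse rate in $\xi$.

\begin{proposition}\label{prop:efficient}
There is a polynomial-time estimator that is $(\epsilon,\gamma)$-random DP on $\Theta(D,D)$ and has the accuracy stated in Theorem \ref{thm:main} whenever
\[
T\ge C\left[\frac{\log(2D/(\delta\gamma))}{\xi^2}+\frac{B_{\gamma/2}\log(1/\xi)}{\epsilon\,\xi}\min\{D,1/\xi\}\log\frac{2D}\delta\right].
\]
\end{proposition}

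\subsection{Cost of privacy}\label{sec:cost}

\begin{theorem}\label{thm:lower}
Let $\xi\le c$ and $\delta\le1/30$. Suppose that an estimator based on event types and times satisfies $\P(|\hat A-A|_\infty\le\xi)\ge1-\delta$ throughout $\Theta(D,k)$.
\begin{enumerate}
\item[(a)] Then $T\ge c\,\xi^{-2}\log(2D/\delta)$.
\item[(b)] If the estimator is $\epsilon$-DP for groups of size $B$, then also
\[
T\ge\frac{cB}{\epsilon\,\xi}\Big(\sqrt r\,\log\frac{2D}{r}+\log\frac1\delta\Big).
\]
\item[(c)] If $D\ge2$ and the estimator is $(\epsilon,\gamma)$-random DP with $\gamma\le cT^{-4}$, then the bound in (b) holds with $B=1$.
\end{enumerate}
\end{theorem}

We have $\log(2D/\xi)\le\log(2D/r)+2\log(1/\xi)$ and $r\le D$. So the privacy terms in Theorems \ref{thm:main} and \ref{thm:lower}(b) differ by a factor of at most $C\log^2(1/\xi)$, and at most $C\log(1/\xi)$ when $D\ge\xi^{-2}$. For example, for $k=D\ge\xi^{-2}$ and $\delta=1/30$, the optimal time $T^*$ under Definition \ref{def:group} satisfies
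\[
c\Big(\frac1{\xi^2}+\frac{B}{\epsilon\,\xi^{3/2}}\Big)\log D\ \le\ T^*\ \le\ C\Big(\frac1{\xi^2}+\frac{B\log(1/\xi)}{\epsilon\,\xi^{3/2}}\Big)\log D .
\]
For all $D$ and $k$, privacy costs only a constant factor once $\epsilon\ge B\xi\sqrt r\,\log^{3/2}(1/\xi)$.

We now compare with \cite[Theorem 3]{source}. That theorem uses bins of width $\Delta\gtrsim1/\xi$, and the fourth moment in its conditions is at least of order $\Delta^2$. For small $\xi$, its three conditions therefore require
\[
T\gtrsim\frac1{\xi^4}+\frac1{\delta\xi^2}+\frac{\log^2T\,\log(1/\delta)}{\sqrt\gamma\,\epsilon\,\xi^{3/2}} .
\]
With $D=1$ and $B=B_\gamma$, Theorem \ref{thm:main} estimates both $\mu$ and $\alpha$ within $\xi$ as soon as
\[
T\gtrsim\frac{\log(1/\delta)}{\xi^2}+\frac{\log(T/\gamma)\log(1/\xi)}{\epsilon\,\xi}\Big(\sqrt{\log(1/\xi)}+\log\frac1\delta\Big).
\]
The shorter expression $\log(1/(\delta\xi))/(\delta\xi)$ quoted in \cite{source} keeps only the term that dominates as $\delta\to0$. By Theorem \ref{thm:lower}(a), it cannot be read as a rate in $\xi$ at fixed $\delta$.

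\section{Conclusion and Discussion}

A stable Hawkes network can be learned with pure differential privacy from an observation period logarithmic in its size. The cost of privacy is governed by the square root of the effective degree $\min\{k,1/\xi\}$.

Our results are theoretical, and some gaps remain. The bounds differ by powers of $\log(1/\xi)$, and in the relation-unaware case by a further factor $\log(DT/\gamma)$. We assume a known decay rate and do not track the dependence on $1-\rho$. We also leave open whether \eqref{eq:main} can be attained in polynomial time.

\appendix
\section{Appendix}

\subsection{Results used without proof}

Let $\Pi$ be a Poisson process with intensity measure $\nu$. We use the following facts from \cite{lp}.
\begin{itemize}
\item \emph{Exponential formula.} For $\nu$-integrable $f$, the sum $Y=\sum_{\omega\in\Pi}f(\omega)$ has mean $\int f\,d\nu$ and variance $\int f^2d\nu$, and $\log\E e^{Y}=\int(e^f-1)\,d\nu$.
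\item \emph{Mecke formula.} For $f\ge0$, $\E\sum_{\omega\in\Pi}f(\omega,\Pi\setminus\{\omega\})=\int\E f(\omega,\Pi)\,\nu(d\omega)$.
\item \emph{Poincar\'e inequality.} For square-integrable $Y$, $\Var Y(\Pi)\le\int\E\big(Y(\Pi\cup\{\omega\})-Y(\Pi)\big)^2\nu(d\omega)$.
\end{itemize}
We also use three Gaussian inequalities. Here $(Y_v)$ and $(Y'_v)$ are centered Gaussian processes with continuous paths on a compact index set.
\begin{itemize}
\item \emph{Vitale} \cite{vitale}. $\E\exp\sup_v(Y_v-\frac12\E Y_v^2)\le\exp\E\sup_vY_v$.
\item \emph{Sudakov--Fernique} \cite{vershynin}. If $\E(Y_v-Y_w)^2\le\E(Y'_v-Y'_w)^2$ for all $v,w$, then $\E\sup Y_v\le\E\sup Y'_v$.
\item \emph{Gaussian matrix series} \cite[Theorem 4.1.1]{tropp}. Suppose a $p\times p$ matrix has independent standard Gaussian entries in fixed positions, at most $\bar r$ per row and column, and zeros elsewhere. Then its expected operator norm is at most $\sqrt{2\bar r\log(2p)}$.
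\end{itemize}

\subsection{Progeny of the largest tree: proof of Lemma \ref{lem:tree}}

The clusters form a Poisson process $\Pi$ \cite{oakes}; let $\nu$ be its intensity measure. For a cluster $\omega$, let $|\omega|$ be its size, $o_\omega$ the time of its root, and $\omega_i$ the set of times of its events of type $i$.

\begin{lemma}\label{lem:cluster}
There is a constant $\kappa\in(0,1/2]$ such that, for every type $i$ and every measurable $f\ge0$,
\[
\int e^{\kappa|\omega|}\sum_{x\in\omega_i}e^{\kappa(x-o_\omega)}f(x)\,\nu(d\omega)\le C\int_\R f .
\]
\end{lemma}
\begin{proof}
Let $v=(I-A^\top)^{-1}\mathbf 1$. Then $A^\top v=v-\mathbf 1$ and $1\le v_j\le\bar v=K/(1-\rho)$. Choose $\kappa\le1/(2\bar v^2)$ so small that $\phi=1+2\kappa\bar v$ satisfies $\phi\rho<1-\kappa$. Write $\E_j$ for expectation over a cluster with a root of type $j$ at time $0$.

Let $\phi_j^{(g)}$ be the expectation under $\E_j$ of $e^{\kappa Y}$, where $Y$ counts the events in generations $0,\dots,g-1$. Then $\phi^{(0)}_j=1$ and
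\[
\phi_j^{(g+1)}=\exp\Big(\kappa+\sum_l\alpha_{lj}(\phi_l^{(g)}-1)\Big).
\]
If $\phi^{(g)}_l\le1+2\kappa v_l$ for all $l$, the exponent is at most
\[
2\kappa v_j-\kappa\le2\kappa v_j-2\kappa^2v_j^2\le\log(1+2\kappa v_j).
\]
By induction and monotone convergence, $\phi_j:=\E_je^{\kappa|\omega|}\le\phi$.

Let $m^{(g)}_{ij}=\E_j[e^{\kappa|\omega|}\sum_xe^{\kappa x}]$, where the sum runs over the events of type $i$ in generation $g$. Then $m^{(0)}_{ij}=\phi_j1_{i=j}$. The children of the root, marked by their subtrees, form a Poisson process. The Mecke formula for this process gives
\[
m^{(g+1)}_{ij}=\frac{\phi_j}{1-\kappa}\sum_lm^{(g)}_{il}\alpha_{lj}.
\]
Thus $m^{(g)}\le\phi\,(\phi/(1-\kappa))^gA^g$ entrywise, and stability gives $\sum_{g,j}m^{(g)}_{ij}\le C$. After integrating over the root time, the left side of the lemma equals $\sum_{g,j}\mu_jm^{(g)}_{ij}\int f$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
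Take $f=1_{[0,T]}$ and sum over $i$. The expected number of clusters that meet $[0,T]$ and have more than $B$ events is at most $CDTe^{-\kappa B}$. This is at most $\gamma$ for $B=B_\gamma$.
\end{proof}

\subsection{Calculation of the second moments: proof of Lemma \ref{lem:moments}}

Let $\bar A=I-A$ and $dM=dN-\lambda\,dt$. Stability gives $\|e^{-\bar Ax}\|\le Ke^{-(1-\rho)x}$ for $x\ge0$, and $\mu_-\le\Lambda_i\le C$. Since $dX=(\mu-\bar AX)\,dt+dM$, stationarity gives
\begin{equation}\label{eq:X}
X(t)-\Lambda=\int_{(-\infty,t)}e^{-\bar A(t-s)}\,dM(s).
\end{equation}
Put $P_A(s)=\int_0^\infty\psi(s+x)e^{-\bar Ax}dx$. Because $\int\psi=0$,
\[
V(t)=\int P_A(s-t)\,dM(s),\qquad\zeta(t):=U(t)-AV(t)=\int\psi(s-t)\,dM(s).
\]
Hence $W(0)=\int\Phi_A\,dM$, where $\Phi_A(s)$ stacks the four blocks
\[
\psi(s-2)I+AP_A(s-2),\qquad P_A(s-2),\qquad\psi(s)I+AP_A(s),\qquad P_A(s).
\]
The martingale isometry yields
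\begin{equation}\label{eq:Gamma}
\Gamma(A,\Lambda)=\int\Phi_A(s)\diag(\Lambda)\Phi_A(s)^\top ds .
\end{equation}

\emph{Part (b).} For stable $A'$, Duhamel's formula gives
\[
\|e^{-(I-A)x}-e^{-(I-A')x}\|\le K^2xe^{-(1-\rho)x}\|A-A'\|.
\]
So $\|\Phi_A(s)\|$ and $\|\Phi_{A'}(s)\|$ are at most $Ce^{-c|s|}$, and $\|\Phi_A(s)-\Phi_{A'}(s)\|\le Ce^{-c|s|}\|A-A'\|$. Both claims follow from \eqref{eq:Gamma}, on writing the difference as $[\Gamma(A,\Lambda)-\Gamma(A',\Lambda)]+\Gamma(A',\Lambda-\Lambda')$.

\emph{Part (a).} The vectors $U(0)$ and $V(0)$ are determined by the history up to time $2$, and $\zeta(2)$ has mean zero given that history. Therefore $(I,-A)\Gamma^\times=0$. It follows that, for any $A'$,
\begin{equation}\label{eq:ident}
(I,-A')\,\Gamma^\times(I,-A)^\top=(A-A')Q,\qquad Q=\E\,V(2)\zeta(0)^\top .
\end{equation}
Let $\Psi=\int_0^2\psi(x)e^{-\bar Ax}dx=\bar A^{-1}(I-e^{-\bar A})^2$. For $0<s<2$ we have $P_A(s-2)=e^{-\bar A(2-s)}\Psi$, and $\psi(2-s)=-\psi(s)$ almost everywhere. Hence
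\[
Q=\int_0^2P_A(s-2)\psi(s)\,ds\;\diag(\Lambda)=-\Psi^2\diag(\Lambda).
\]
The matrix $(I-e^{-\bar A})^{-1}=\sum_{g\ge0}e^{-g\bar A}$ has norm at most $C$, so $\|Q^{-1}\|\le C$.

Now let $A'=\LP(G)$ and $y=|G-\Gamma|_\infty$. The matrix $A$ is feasible for the program, with objective at most $(1+K)y$. Thus $|(I,-A')\Gamma^\times|_\infty\le2(1+K)y$. By \eqref{eq:ident}, $|A-A'|_\infty\le2(1+K)^2\|Q^{-1}\|\,y$. \qed

\subsection{Non-private error bounds: proof of Lemma \ref{lem:typical}}\label{app:typical}

Put $c_1=\kappa/(8e^4)$, $C_0=4/c_1$ and $\ell=\log(2D/\delta)$. In this proof, the constants $C$ do not depend on $c_0$ or on the constant $C_2\ge1$ chosen in Step 3. By taking the constant in the hypothesis large, we may assume $n\ge T/2$ and $n\ge C_2\ell/\eta^2$. Each of the four steps excludes an event of probability at most $\delta/8$.

Let $h_{i,t}(\omega)=\sum_{x\in\omega_i}e^{-|x-t|}$. Using Lemma \ref{lem:cluster} for the last bound,
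\begin{equation}\label{eq:h}
\sum_ih_{i,t}\le|\omega|,\qquad\sum_{t\in\mathbb Z}h_{i,t}\le3|\omega|,\qquad\int e^{\kappa|\omega|}h_{i,t}\,d\nu\le C.
\end{equation}
The contribution of $\omega$ to $W_a(t)$ is at most $e^4h_{i(a),t}(\omega)$ in absolute value.

\paragraph{Step 1: localization.} Call $\omega$ \emph{far at $t$} if $o_\omega<t-L$ or $|\omega|>L$. Every event time $x$ of such a cluster satisfies $|\omega|+(x-o_\omega)+|x-t|\ge L$. Lemma \ref{lem:cluster} with $f(x)=e^{-(1-\kappa/2)|x-t|}$ therefore gives
\begin{equation}\label{eq:far}
\int_{\text{far at }t}e^{\kappa|\omega|/2}h_{i,t}\,d\nu\le Ce^{-\kappa L/2}\le C\eta^4 .
\end{equation}
Let $R_i(t)$ be the sum of $h_{i,t}$ over the clusters far at $t$. By \eqref{eq:far}, both $\E R_i(t)$ and $\E R_i(t)^2$ are at most $C\eta^4$. The exponential formula, the inequality $e^y-1\le ye^y$, \eqref{eq:h} and \eqref{eq:far} give $\log\E\exp(\frac\kappa6\sum_{t\in\cT}R_i(t))\le Cn\eta^4$. By Markov's inequality and a union bound,
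\begin{equation}\label{eq:R}
\sum_{t\in\cT}R_i(t)\le C(n\eta^4+\ell)\le Cn\eta^2\qquad\text{for all }i.
\end{equation}

Define $W^\circ(t)$ as $W(t)$ with the clusters far at $t$ omitted. It depends only on clusters rooted in $[t-L,t+4]$. For $t\in\cT$, every event that contributes to it is observed. So $W_a(t)$ and the unclipped version of $u_a(t)$ are both within $e^4R_{i(a)}(t)$ of $W_a^\circ(t)$.

\paragraph{Step 2: proof of (iii).} Fix $s$ with $1\le q=|s|_1\le\bar r\le C/\eta$. Write $\ip{s}{W^\circ(t)}=\sum_{\omega\in\Pi}f(\omega)$. Then
\[
|f|\le e^4\sum_{a:\,s_a\ne0}h_{i(a),t}\le4e^4|\omega| .
\]
Since $\E W(t)=0$, we also have $|\int f\,d\nu|\le Cq\eta^4$. For $|\theta|\le c_1$, it follows from \eqref{eq:h} that
\[
\log\E e^{\theta\ip{s}{W^\circ(t)}}\le C|\theta|q\eta^4+\frac{\theta^2}2\int f^2e^{|\theta f|}d\nu\le Cq\,(|\theta|\eta^4+\theta^2).
\]
Taking $\theta=\pm c_1/\sqrt q$ gives $\E\exp(c_1|\ip{s}{W^\circ(t)}|/\sqrt q)\le C$. Therefore $y_t=(|\ip{s}{W^\circ(t)}|/\sqrt q-L)_+$ satisfies
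\begin{equation}\label{eq:y}
\E e^{c_1y_t}\le1+Ce^{-c_1L}\le1+C\eta^4,\qquad\text{and hence}\qquad\E y_t^2\le C\eta^4 .
\end{equation}

Let $L'=L+5$. Within each residue class modulo $L'$, the $y_t$ are independent. H\"older's inequality over the classes gives $\E\exp(c_1\sum_ty_t/L')\le\exp(Cn\eta^4/L')$. So $\sum_ty_t\le C(n\eta^4+Lq\ell)$, except with probability $(\delta/(32p))^q$. There are at most $(2p)^q$ vectors $s$ for each $q$. A union bound gives, for all of them,
\begin{equation}\label{eq:tail}
\frac1n\sum_t\big(|\ip{s}{W^\circ(t)}|-L\sqrt q\big)_+\le C\sqrt q\,(\eta^4+Lq\eta^2)\le CqL\eta^{3/2}.
\end{equation}

The case $q=1$, together with \eqref{eq:R}, shows that $\frac1n\sum_t|u_a(t)-W_a^\circ(t)|\le CL\eta^{3/2}$ for every $a$. Hence the final bound in \eqref{eq:tail} also holds with $u$ in place of $W^\circ$. For small $c_0$ we have $CL\eta^{3/2}\le\eta/(4L)$, which proves (iii).

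\paragraph{Step 3: proof of (ii).} Fix coordinates $a,b$ of types $i,j$, and put $Y_t=\clip(W_a^\circ(t))\clip(W_b^\circ(t))$. By \eqref{eq:R}, $|\hat\Gamma_{ab}(u)-\frac1n\sum_tY_t|\le CL\eta^2$.

Step 2 with $q=1$ shows that $\E W_a^\circ(t)^2\le C$. Step 1 and \eqref{eq:y} show that $\E(\clip(W^\circ_a(t))-W_a(t))^2\le C\eta^4$. By Cauchy--Schwarz, $|\E Y_t-\Gamma_{ab}|\le C\eta^2$.

Adding a cluster $\omega$ to $\Pi$ changes $Y_t$ by at most
\[
e^4h_{i,t}|W_b^\circ(t)|+e^4h_{j,t}|W_a^\circ(t)|+e^8h_{i,t}h_{j,t}.
\]
The root mean square of this quantity is at most $C|\omega|(h_{i,t}+h_{j,t})$. For any $\cT'\subset\cT$, the Poincar\'e inequality, Minkowski's inequality and \eqref{eq:h} give
\[
\Var\sum_{t\in\cT'}Y_t\le C\int|\omega|^3\sum_{t\in\cT'}(h_{i,t}+h_{j,t})\,d\nu\le C|\cT'| .
\]

Split $\cT$ into consecutive blocks of length $L'$, the last possibly shorter. The sums over odd blocks are independent, and so are the sums over even blocks. Each block sum is at most $L^2L'$ in absolute value, and their variances total at most $Cn$. Bernstein's inequality and a union bound over $a,b$ give
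\[
\Big|\frac1n\sum_t(Y_t-\E Y_t)\Big|\le C\Big(\sqrt{\ell/n}+L^3\ell/n\Big)\le C\big(\eta/\sqrt{C_2}+L^3\eta^2\big).
\]
Taking $c_0$ small and $C_2$ large proves (ii).

\paragraph{Step 4: proof of (i).} Apply the exponential formula to $f(\omega)=|\omega_i\cap[0,T]|$. We have $f\le|\omega|$ and $\int fe^{\kappa|\omega|}d\nu\le CT$. Hence $\log\E e^{\theta(N_i([0,T])-\Lambda_iT)}\le C\theta^2T$ for $|\theta|\le\kappa/2$. All $D$ deviations are then at most $\eta T/4$, except with probability $2De^{-c\eta^2T}$. This is at most $\delta/8$ for large $C_2$. \qed

\medskip
The lemma remains true if clusters with more than $L$ observed events are discarded. Such clusters are far at every $t$, so Steps 1--3 are unchanged. In Step 4, set $f=0$ on them; by Lemma \ref{lem:cluster} this shifts the mean by at most $CTe^{-\kappa L}\le\eta T/4$. The proof of Theorem \ref{thm:main} uses the data only through Lemma \ref{lem:typical}, so this justifies the remark after that theorem.

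\subsection{Sensitivity analysis: proof of Lemma \ref{lem:width}}

Let $E_0=\{(a,b):|G_{ab}(u)|>\tau\}$. This set is symmetric, and by (H1) it has at most $\bar r$ elements in each row and column. Write $\Delta=v-u$, so that $|\Delta|_1\le m$ and $|\Delta|_\infty\le2L$. We bound separately the contributions of the entries outside and inside $E_0$.

\paragraph{Entries outside $E_0$.} Here $F_{ab}(u)=0$. Define $s_{ab}=\operatorname{sign}F_{ab}(v)$ outside $E_0$, and $s_{ab}=0$ on $E_0$. The matrix $s$ is symmetric. By (H1) for $v$, its row $s_a$ has $q_a\le\bar r$ nonzero entries. If $s_{ab}\neq0$, then
\[
|F_{ab}(v)|=s_{ab}G_{ab}(v)-2\tau\le s_{ab}\big(G_{ab}(v)-G_{ab}(u)\big)-\tau .
\]
Summing, and using the symmetry of $s$, we obtain
\begin{equation}\label{eq:off}
\sum_{(a,b)\notin E_0}|F_{ab}(v)|\le\sum_a\Big[\frac1n\sum_t\Delta_a(t)\ip{s_a}{u(t)+v(t)}-\tau q_a\Big].
\end{equation}
For $w\in\{u,v\}$, condition (H2) gives
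\[
\frac1n\sum_t|\Delta_a(t)|\,|\ip{s_a}{w(t)}|\le\frac{L\sqrt{q_a}\,|\Delta_a|_1}{n}+2L\cdot\frac{q_a\tau}{4L}.
\]
The two resulting terms $q_a\tau/2$ cancel the term $-\tau q_a$ in \eqref{eq:off}. Thus the left side of \eqref{eq:off} is at most $2L\sqrt{\bar r}\,m/n$, for every admissible $v$. Since $\E|Z|_\infty\le\sqrt{2\log(2p^2)}$, these entries contribute at most $CL\sqrt{\bar r\log(2p)}\,m/n$.

\paragraph{Entries in $E_0$.} Let $Z_0$ equal $Z$ on $E_0$ and zero elsewhere. Each $F_{ab}$ is a $1$-Lipschitz function of $G_{ab}$. By Sudakov--Fernique, it suffices to bound the expected supremum of
\begin{equation}\label{eq:on}
\ip{Z_0}{G(v)-G(u)}=\frac1n\sum_t\Delta(t)^\top(Z_0+Z_0^\top)u(t)+\frac1n\sum_t\Delta(t)^\top Z_0\Delta(t).
\end{equation}
The second term is at most $2Lm\|Z_0\|_{\rm op}/n$, whose mean is at most $2L\sqrt{2\bar r\log(2p)}\,m/n$.

For the first term, let $Y_{a,t}=((Z_0+Z_0^\top)u(t))_a$. This variable does not depend on $v$. It is a centered Gaussian with standard deviation at most $\sigma_0=2L\sqrt{\bar r}$. For $x=\sigma_0\sqrt{2\log(pL^2/\tau)}$,
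\[
\E(|Y_{a,t}|-x)_+\le\sigma_0e^{-x^2/(2\sigma_0^2)}=\frac{\sigma_0\tau}{pL^2}.
\]
For every admissible $v$,
\[
\sum_{a,t}|\Delta_a(t)|\,|Y_{a,t}|\le mx+2L\sum_{a,t}(|Y_{a,t}|-x)_+ .
\]
The right side has mean at most $mx+2\sigma_0m_0$. Dividing by $n$ and adding the other two bounds proves the lemma. \qed

\subsection{Private estimates}\label{app:private}

\begin{proof}[Proof of Lemma \ref{lem:mech}]
If $\cH$ is empty, the release does not depend on $u$. Otherwise $\pi_u$ is positive, and it is integrable because $F(\cH)$ is bounded. By \eqref{eq:entry} and the triangle inequality, the logarithm of each of the two factors in \eqref{eq:mech} is $\vartheta$-Lipschitz in $u$ with respect to $|\cdot|_1$. So $\log\pi_u(z)$ and $\log\int\pi_u$ are both $2\vartheta$-Lipschitz. This proves the first claim.

Now let $u\in\cH$. Taking $v=u$ in the maximum gives
\begin{equation}\label{eq:mass}
\int\pi_u\ge\P(\sigma|Z|_\infty\le\tau)\ge1-2p^2e^{-\tau^2/(2\sigma^2)}=\frac12 .
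\end{equation}
Let $\cH_m=\{v\in\cH:|v-u|_1\le m\}$ and $Y_v=\ip{Z}{F(v)-F(u)}/\sigma$. Lemma \ref{lem:width} and the hypothesis on $\vartheta m_0$ give $\E\sup_{\cH_m}Y_v\le\vartheta(m+m_0)/4$. Substituting $z=F(u)+\sigma Z$ and applying Vitale's inequality,
\[
\int\max_{v\in\cH_m}\varphi_\sigma(z-F(v))\,dz=\E\exp\sup_{v\in\cH_m}\big(Y_v-\tfrac12\E Y_v^2\big)\le e^{\vartheta(m+m_0)/4}.
\]
Since $e^{-\vartheta|u-v|_1}=\int_0^\infty\vartheta e^{-\vartheta m}1_{v\in\cH_m}\,dm$, the second factor of \eqref{eq:mech} has integral at most
\[
\int_0^\infty\vartheta e^{-\vartheta m}e^{\vartheta(m+m_0)/4}\,dm=\tfrac43e^{\vartheta m_0/4}.
\]
Where $|z-F(u)|_\infty>2\tau$, the first factor is at most $e^{-\vartheta m_0/2}$. By \eqref{eq:mass}, this region has probability at most $\frac83e^{-\vartheta m_0/4}$. Outside it, $|\tilde\Gamma-\hat\Gamma(u)|_\infty\le2\tau+|F(u)-G(u)|_\infty\le4\tau$.
\end{proof}

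\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a dataset satisfying (i)--(iii) of Lemma \ref{lem:typical}. By \eqref{eq:main}, the Laplace noise exceeds $\eta/2$ in some coordinate with probability at most $De^{-\epsilon T\eta/(4B)}\le\delta/4$. We may thus assume $|\hat\Lambda-\Lambda|_\infty\le\eta$.

We show by induction that, unless some round fails,
\begin{equation}\label{eq:induct}
0\le A_j\le A\quad\text{entrywise},\qquad|A-A_j|_\infty\le10C_*2^{-j}.
\end{equation}
This holds for $j=0$ because $|A|_\infty\le K\le C_*$.

Suppose it holds for $j-1$. Then $A_{j-1}$ is stable, and $A-A_{j-1}$ is supported on the support of $A$. Hence $\|A-A_{j-1}\|\le\min\{K,20C_*k\tau_j\}$. Since $\eta\le\tau_j\le1$, Lemma \ref{lem:moments}(b) shows that the center $\Gamma_0$ of round $j$ satisfies
\[
\|\Gamma-\Gamma_0\|\le\tfrac12C_1\min\{1,k\tau_j\}.
\]
This inequality defines $C_1$, which depends only on $K$ and the constants of Lemma \ref{lem:moments}.

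By (ii), $|G_{ab}(u)|>\tau_j$ forces $|(\Gamma-\Gamma_0)_{ab}|>\tau_j/2$. Each row has at most $C_1\min\{1/\tau_j,k\}\le\bar r$ such entries, so (H1) holds. Condition (H2) follows from (iii) and $\eta\le\tau_j$. Thus $u\in\cH$ in round $j$.

In this round, $n\ge T/2$, $L\le C\log(1/\xi)$ and \eqref{eq:main} give
\[
\vartheta_jm_0=\frac{\epsilon n\eta}{384e^4BL}\,2^{(J-j)/2}\ge C'\,2^{(J-j)/2}\Big(\sqrt{r\log(2D)\log(2D/\xi)}+\log\frac1\delta\Big).
\]
Here $C'$ can be made as large as needed by enlarging the constant in \eqref{eq:main}. Since $\bar r\le Cr$ and $\log(2pL/\tau_j)\le C\log(2D/\xi)$, Lemma \ref{lem:mech} applies. The conditional failure probabilities of the rounds sum to at most
\[
\sum_{i\ge0}3\exp\big(-\tfrac14C'\,2^{i/2}\log(2/\delta)\big)\le\delta/4 .
\]
If round $j$ succeeds, then $|\tilde\Gamma_j-\Gamma|_\infty\le5\tau_j$. Lemma \ref{lem:moments}(a) gives $|\LP(\tilde\Gamma_j)-A|_\infty\le5C_*\tau_j$, which implies \eqref{eq:induct} for $j$.

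The total failure probability is at most $\delta$. At $j=J$ we get $|\hat A-A|_\infty\le10C_*\eta$. Finally,
\[
\hat\mu-\mu=(I-\hat A)(\hat\Lambda-\Lambda)+(A-\hat A)\Lambda,
\]
so $|\hat\mu_i-\mu_i|\le(1+K)\eta+Ck_i\eta$, with $C$ independent of $c_0$. Both claims follow for small $c_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:efficient}]
Take $B=B_{\gamma/2}$, $\Gamma_0=0$ and $\tau=\eta$. Apply Lemma \ref{lem:typical} with $\min\{\delta,\gamma\}$ in place of $\delta$. When (ii) holds, the bound $\|\Gamma\|\le C$ shows that $E_0=\{(a,b):|G_{ab}(u)|>\eta\}$ has at most $r_0=C\min\{D,1/\xi\}$ elements per row and column.

By \eqref{eq:array} and \eqref{eq:entry}, deleting at most $B$ events changes each entry of $G$ by at most $24e^4LB/n\le\eta$. So $F$ stays zero outside $E_0$, and it changes by at most $24e^4r_0LB/n$ in $|\cdot|_1$.

Release $\hat\Lambda$ as before. Obtain $\tilde\Gamma$ by adding independent Laplace noise of scale $48e^4r_0LB/(\epsilon n)$ to each entry of $F(u)$. Property (ii) and the cluster bound of Lemma \ref{lem:tree} hold together with probability at least $1-\gamma$, so the release is $(\epsilon,\gamma)$-random DP.

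By the condition on $T$, all noise terms are at most $\eta/2$ except with probability $\delta/2$. Then $|\tilde\Gamma-\Gamma|_\infty\le5\eta$, and $\hat A=(\LP(\tilde\Gamma)-5C_*\eta)_+$ satisfies \eqref{eq:induct} with $j=J$. The last paragraph of the preceding proof applies.
\end{proof}

\subsection{Lower bounds: proof of Theorem \ref{thm:lower}}

Let $c_2=\min\{\rho,1-\mu_-/\mu_+\}$. Take $w\in\R_+^D$ with $|w|_1\le c_2$ and at most $k$ nonzero entries. Let $A_w$ have first row $w$ and all other rows zero. Put $\mu_1=\mu_+(1-|w|_1)$, and $\mu_i=\mu_+$ for $i>1$. This parameter lies in $\Theta(D,k)$, and all its mean rates equal $\mu_+$. Denote its law by $P_w$. Under $P_0$, the types are independent Poisson processes.

Under $P_w$ we have $\lambda_1(t)=\mu_++Y(t)$, where $Y(t)=\ip{w}{X(t)-\Lambda}$. By \eqref{eq:X},
\begin{equation}\label{eq:Y}
\E Y(t)^2\le C|w|_2^2 .
\end{equation}
For a set $\cJ$ of $q\le\min\{k,c_2/(3\xi)\}$ types, let $w_\cJ=3\xi1_\cJ$. Let $\mathcal E_\cJ$ be the event $|\hat A-A_{w_\cJ}|_\infty\le\xi$. These events are pairwise disjoint, including the one for $\cJ=\emptyset$. Hence
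\begin{equation}\label{eq:pack}
\sum_{\cJ\ne\emptyset}P_0(\mathcal E_\cJ)\le\delta .
\end{equation}

\paragraph{Part (a).} Condition on the history before time $0$ and use the point process likelihood \cite[Chapter 7]{dvj}. By convexity of the divergence, the laws on $[0,T]$ satisfy
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_w\|P_0)\le\E\int_0^T\Big(\lambda_1\log\frac{\lambda_1}{\mu_+}-\lambda_1+\mu_+\Big)dt\le\frac{T\,\E Y(0)^2}{\mu_+}\le CT|w|_2^2 .
\end{equation}
By \eqref{eq:pack}, some singleton $\cJ$ has $P_0(\mathcal E_\cJ)\le\delta/D$, while $P_{w_\cJ}(\mathcal E_\cJ)\ge1-\delta$. The data processing inequality gives
\[
CT\xi^2\ge(1-\delta)\log(D/\delta)-\log2\ge c\log(2D/\delta).
\]

\paragraph{Part (b).} We couple $P_{w_\cJ}$ and $P_0$ by Poisson embedding \cite{bm}. Types $2,\dots,D$ are shared. Take an independent unit-rate Poisson process on $\R\times\R_+$. Its point $(t,y)$ gives an event of type $1$ under $P_{w_\cJ}$ if $y\le\mu_++Y(t)$, and under $P_0$ if $y\le\mu_+$.

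The two datasets differ in $T\,\E|Y(0)|$ events on average. By \eqref{eq:Y} and Markov's inequality, they differ in at most $m=CT\xi\sqrt q$ events with probability at least $7/8$. Group privacy then gives, with room to spare,
\begin{equation}\label{eq:group}
1-\delta\le P_{w_\cJ}(\mathcal E_\cJ)\le\tfrac14+e^{\epsilon\lceil m/B\rceil}P_0(\mathcal E_\cJ).
\end{equation}
Thus $P_0(\mathcal E_\cJ)\ge e^{-\epsilon m/B}/(2e)$.

Let $\cJ$ range over the $q$-element subsets of $\{2,\dots,D\}$, or of $\{1\}$ if $D=1$. Their number $\mathcal N$ is at least $\max\{1,(D/(2q))^q\}$. Since $\mathcal N/\delta\ge30>(2e)^2$, \eqref{eq:pack} gives $\epsilon m/B\ge\frac12\log(\mathcal N/\delta)$. That is,
\[
T\ge\frac{cB\log(\mathcal N/\delta)}{\epsilon\,\xi\sqrt q}.
\]
The choice $q=1$ gives $T\ge cB\log(2D/\delta)/(\epsilon\xi)$, which already proves (b) if $r<4/c_2$. Otherwise take also $q=\lfloor c_2r/4\rfloor$. Then $\log\mathcal N\ge q\log(2D/r)$ and $q\ge cr$, so $T\ge cB\sqrt r\log(2D/r)/(\epsilon\xi)$. Averaging the two bounds proves (b).

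\paragraph{Part (c).} It suffices to prove \eqref{eq:group} with $B=1$. By (a) and $\xi\le c$, we have $T\ge1$. Since $1\notin\cJ$, the process $Y$ is independent of the planar Poisson process. For $s\in[0,1]$, let $S_s$ be the dataset obtained from the rule $y\le\mu_++sY(t)$. It has law $P_{sw_\cJ}$. As $s$ increases, $S_0$ almost surely turns into $S_1$ through $|S_0\triangle S_1|$ single insertions and deletions.

Call $(S,t)$ \emph{bad} if the outputs on $S$ and $S\cup\{(1,t)\}$ are not $\epsilon$-close. By the Mecke formula and the substitution $y=\mu_++sY(t)$, the expected number of bad steps along the path is
\begin{equation}\label{eq:bad}
\int_0^1\!\!\int_0^T\E\big[|Y(t)|\,1_{(S_s,t)\text{ bad}}\big]\,dt\,ds .
\end{equation}

Under $P_{sw_\cJ}$, events of type $1$ have no children. Each immigrant of type $1$ is therefore a cluster by itself. Let $n_1$ be the number of these immigrants in $[0,T]$, and let $\mathcal F$ be the failure event in Definition \ref{def:random}. The Mecke formula for the cluster process and Cauchy--Schwarz give
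\[
\mu_-\int_0^T\P\big((S_s,t)\text{ bad}\big)\,dt\le\E[n_11_{\mathcal F}]\le CT\sqrt\gamma .
\]
By Cauchy--Schwarz and \eqref{eq:Y}, the quantity \eqref{eq:bad} is at most $CT\gamma^{1/4}\le1/8$. So with probability at least $3/4$ the path has at most $m$ steps, none of them bad. On that event the outputs on $S_0$ and $S_1$ are $\epsilon m$-close. This proves \eqref{eq:group} with $B=1$. \qed

\medskip
The same family shows why the guarantee for $\hat\mu_i$ in Theorem \ref{thm:main} must depend on the degree. Let $w$ have $k$ entries equal to $c_2/k$. Then $\mu_1$ differs by $c_2\mu_+$ between $P_w$ and $P_0$, while \eqref{eq:KL} gives $\mathrm{KL}(P_w\|P_0)\le CT/k$. Estimating $\mu_1$ to a small constant accuracy therefore needs $T\ge ck$, even without privacy.

\end{document}
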